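# A Limit Theorem for Projected Robbins Monro Algorithms with a Solution on the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem for the projected Robbins Monro algorithm assumes that the solution is interior to the constraint set. We show that the normalised error converges in distribution for every closed convex semialgebraic set, and more generally every o-minimally definable one, wherever the solution lies. No constraint qualification, strict complementarity or active manifold is required. The limit is the stationary law of a diffusion with a maximal monotone drift, which we compute for the semidefinite cone. In general it depends on the law of the noise, and not only on its covariance. For an arbitrary convex set there may be no limit.

**Key words:** stochastic approximation, projection, averaging, maximal monotone operators, semidefinite constraints.

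## 1 Introduction

[Lelong, 2005] proves that a Robbins Monro algorithm projected on a closed convex set is asymptotically normal when its limit is an interior point. The projection then acts finitely often, as do the random truncations in [Lelong, 2013] and [Fort, 2015]. At a boundary point it may act forever.

For boundary points, [Buche and Kushner, 2002] obtain stationary reflected linear diffusions for constraint sets with a simple local structure, such as boxes. [Duchi and Ruan, 2021] construct an asymptotically optimal method for nondegenerate nonlinear programs. [Davis et al., 2024] prove asymptotic normality of the averaged projected iterates when there is a smooth active manifold with suitable regularity. Their conditions cover generic perturbations of semialgebraic problems, but not all such problems. Without projection, [Zhang and Xie, 2026] obtain possibly non-Gaussian limits for nondifferentiable mean fields. There the noise acts only through its covariance.

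We treat every point of every definable convex set. The difficulty is that the iterates may move on many time scales, all coupled through the boundary, and the fast coordinates exert a mean force on the slow ones. Averaging results such as [Qiao, 2023] give the slow and fast variables separate constraints, so they do not cover this coupling. Our theorem concerns the iterates themselves. It does not contain the results of [Davis et al., 2024], which concern averages and allow nonconvex sets.

Drifts created by fast transverse motion are known in other settings [Katzenberger, 1991], [Hale and Raugel, 1992]. We identify ours by adapting Minty's monotonicity argument and the oscillating test functions of [Murat and Tartar, 1997]. The notion of solution comes from [Cépa, 1998], and the localised moment bound from [Lelong, 2005].

Section 2 states and proves the theorem, and Section 3 computes three examples. Auxiliary lemmas are in the appendices.

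## 2 Robbins Monro algorithms with an active constraint

### 2.1 Presentation

Let $H\subset\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$ and normal cones $N_H$. Let $(Z_n)$ be independent copies of $Z$, with filtration $(\mathcal F_n)$, and let $u(\theta)=\mathbb E\,U(\theta,Z)$. Starting from $\theta_0\in H$, define
$$\theta_{n+1}=\Pi\big(\theta_n-\gamma_{n+1}U(\theta_n,Z_{n+1})\big),\qquad \gamma_n=\frac{\gamma}{(n+1)^\alpha},\quad \gamma>0,\quad 0<\alpha\le1 .$$
Put $\delta M_{n+1}=U(\theta_n,Z_{n+1})-u(\theta_n)$. Put $\kappa=1/(2\gamma)$ if $\alpha=1$, and $\kappa=0$ otherwise. We assume the following for some $\theta^*\in H$, with $v=u(\theta^*)$.

**(H1)** $\theta_n\to\theta^*$ almost surely, and $\langle v,\theta-\theta^*\rangle\ge0$ on $H$.

**(H2)** $u(\theta)=v+A(\theta-\theta^*)+o(|\theta-\theta^*|)$. The matrix $Q=A-\kappa\,\mathrm{Id}$ satisfies $\langle Qx,x\rangle>0$ for all $x\ne0$ in the span of the critical cone, which is the set of vectors tangent to $H$ at $\theta^*$ and orthogonal to $v$.

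**(H3)** For some $q>0$, the variables $|\delta M_{n+1}|^2\mathbf 1_{|\theta_n-\theta^*|\le q}$ are uniformly integrable, and $\mathbb E(\delta M_{n+1}\delta M_{n+1}^\top|\mathcal F_n)\mathbf 1_{|\theta_n-\theta^*|\le q}$ converges in probability to a deterministic matrix $\Sigma$.

**(H4)** If $v\ne0$, the map $\theta\mapsto U(\theta,Z)\in L^2$ is continuous at $\theta^*$.

**Remark 1.** The matrix $A$ need not be symmetric, and $\Sigma$ may be singular. The convergence in (H1) holds if $\alpha>1/2$, $u$ is continuous, $\langle u(\theta),\theta-\theta^*\rangle>0$ on $H\setminus\{\theta^*\}$, and $\mathbb E|U(\theta,Z)|^2\le C(1+|\theta|^2)$. Indeed, the proof of Theorem 1 of [Lelong, 2005] does not use $v=0$.

From now on $\theta^*=0$. After projecting $U$ on the span of $H$, we may also suppose that $H$ has nonempty interior. With $\tau_n=\sum_{k\le n}\gamma_k$, define
$$\Delta_n=\theta_n/\sqrt{\gamma_n},\qquad \Delta_n(s)=\Delta_k\quad\text{for }\tau_k\le\tau_n+s<\tau_{k+1}.$$
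A family of processes is *C-tight* if it is tight in Skorokhod space and all its limits are continuous.

Let $M$ be a maximal monotone operator whose domain has interior $D\neq\emptyset$. For a continuous path $X$ in $\overline D$ and a vector Radon measure $K$, we write $dK\in M(X)\,ds$ if
$$\langle X_s-x,\ dK_s-b\,ds\rangle\ \text{ is a nonnegative measure whenever } b\in M(x). \tag{1}$$

### 2.2 Scaling the constraint set

A *scaling* of $H$ consists of:

- an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_m$, with projectors $P_i$, in which some spaces may be $\{0\}$;
- scales $\sigma_1(\varepsilon)=\sqrt\varepsilon,\ \sigma_2(\varepsilon),\dots,\sigma_m(\varepsilon)=\varepsilon$, with $\sigma_{i+1}/\sigma_i\to0$ as $\varepsilon\to0$;
- orthogonal matrices $O_\varepsilon\to\mathrm{Id}$.

Write $w^i=P_iw$, and $w^{\le j}$, $w^{>j}$ for the corresponding groups of blocks. Set
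$$T_\varepsilon=O_\varepsilon\sum_i\sigma_iP_i,\qquad H_\varepsilon=T_\varepsilon^{-1}H,\qquad v_\varepsilon=T_\varepsilon^\top v/\varepsilon .$$
Note that $\langle v_\varepsilon,\cdot\rangle\ge0$ on $H_\varepsilon$. We require two properties.

**(S1)** $v_\varepsilon$ converges to some $v_0$. The sets $H_\varepsilon$ converge, in the sense of distance functions, to a closed convex set $H_0$ with nonempty interior.

**(S2)** $|w|\le C(1+|w^1|+\langle v_\varepsilon,w\rangle)$ for all $w\in H_\varepsilon$ and all small $\varepsilon$.

**Proposition 1.** *A scaling exists if $v=0$. It also exists if the intersection of $H$ with some ball around $0$ is definable in an o-minimal expansion of the real field, for example if $H$ is semialgebraic or subanalytic. For arbitrary $H$, every sequence $\varepsilon\to0$ has a subsequence along which a scaling exists.*

*Proof.* If $v=0$, we always take $E_1=\mathbb R^d$, $E_2=\{0\}$ and $O_\varepsilon=\mathrm{Id}$. Then $H_0$ is the tangent cone.

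Otherwise consider the convex bodies
$$C_\varepsilon=\{\theta\in H:\ |\theta|^2+\langle v,\theta\rangle\le\varepsilon\},\qquad\varepsilon\le1 .$$
They contain $\varepsilon C_1$ and lie in the ball of radius $\sqrt\varepsilon$. Let $G_\varepsilon$ maximise $|\det|$ among matrices with columns in $C_\varepsilon$. Then $G_\varepsilon^{-1}C_\varepsilon$ contains the unit simplex, and it lies in $[-1,1]^d$ by Cramer's rule. Hence the singular values of $G_\varepsilon$ lie between $c\varepsilon$ and $C\sqrt\varepsilon$.

In the definable case, $G_\varepsilon$ and its singular value decomposition can be chosen definably, and every definable real function has a limit in $[-\infty,\infty]$ at $0^+$ [van den Dries, 1998]. Group the singular values, together with $\sqrt\varepsilon$ and $\varepsilon$, into classes whose ratios have finite positive limits. Take one $\sigma_i$ from each class. The left singular vectors converge. Let $E_i$ be spanned by the limits belonging to class $i$, and let $O_\varepsilon$ send each limit to the corresponding singular vector.

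Then $T_\varepsilon^{-1}G_\varepsilon$ and its inverse are bounded. So $T_\varepsilon^{-1}C_\varepsilon$ is uniformly bounded and contains a ball of fixed radius. Since $0\le\langle v_\varepsilon,\cdot\rangle\le1$ on this set, $v_\varepsilon$ is bounded. Definability gives the convergence of $v_\varepsilon$ and of $\operatorname{dist}(w,H_\varepsilon)$ for each $w$. This proves (S1).

For $w\in H_\varepsilon$, put $\theta=T_\varepsilon w$ and $L=1+|\theta|/\sqrt\varepsilon+\langle v_\varepsilon,w\rangle$. Then $\theta/L\in C_\varepsilon$, so $|w|\le CL$. Since $|\theta|/\sqrt\varepsilon\le|w^1|+o(1)|w|$, (S2) follows.

For arbitrary $H$, all the limits used above exist along a subsequence, by compactness. □

Fix a scaling, and put
$$h_i=\varepsilon^2/\sigma_i^2,\qquad h=\sum_ih_iP_i,\qquad F_\varepsilon(w)=v_\varepsilon+N_{H_\varepsilon}(w).$$
Thus $\varepsilon=h_1\ll\dots\ll h_m=1$. Let $D_j$ be the projection of $\operatorname{int}H_0$ on $E_1\oplus\dots\oplus E_j$, and let $D=D_1$.

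If $a\in\operatorname{int}H_0$, a fixed ball $B(a,r)$ lies in $H_\varepsilon$ for small $\varepsilon$. Consequently
$$\langle w-a,g\rangle\ge r|g|+\langle v_\varepsilon,w\rangle-C\qquad\text{for } g\in F_\varepsilon(w). \tag{2}$$
Moreover, $T_\varepsilon a/\sqrt\varepsilon\to a^1$ and $\langle v,T_\varepsilon a\rangle=O(\varepsilon)$. Hence $D$ lies in the critical cone, and $Q$ is positive definite on $E_1$.

Let $\xi_k=O_\varepsilon^\top(U(0,Z_k)-v)$ if $v\neq0$, and $\xi_k=0$ otherwise. For $1\le j<m$ and $p\in D_j$, the *walk frozen at $p$* is defined by
$$w_k^{\le j}=p,\qquad w_k^{>j}=w_{k-1}^{>j}-(hg_k+h^{1/2}\xi_k)^{>j},\qquad g_k\in F_\varepsilon(w_k). \tag{3}$$
In the variable $h^{-1/2}w^{>j}$, this is a random walk with constant drift, projected on a slice of the constraint set. For small $\varepsilon$ the slice meets $\operatorname{int}H_\varepsilon$, so each of its normal vectors extends to a normal vector of $H_\varepsilon$. Taking the extension of least norm defines $g_k$ measurably.

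By Lemma 3 (Appendix B), the walk has an invariant law with a finite first moment. Choose any such law, and define the *mean force* in the stationary regime by
$$f^j_\varepsilon(p)=\mathbb E\,g_1^{\le j}.$$
By the same lemma, it stays bounded as $\varepsilon\to0$.

### 2.3 A limit theorem for the constrained algorithm

**Theorem 1.** *Assume (H1)–(H4). Suppose that $H$ is definable near $\theta^*$, or that $v=0$, or more generally that $H$ has a scaling.*

1. *The mean force $f^1_\varepsilon(x)$ converges for almost every $x\in D$. Its limit extends to a unique maximal monotone operator $M$ on $E_1$ with domain in $\overline D$.*
2. *Let $W$ be a two-sided Brownian motion in $E_1$ with covariance $P_1\Sigma P_1$. The equation*
$$dX_s=-P_1QX_s\,ds-dK_s-dW_s,\qquad dK\in M(X)\,ds,\qquad s\in\mathbb R, \tag{4}$$
*has a solution for which $\{X_s:s\in\mathbb R\}$ is tight. This solution is unique in law and stationary.*
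3. *The processes $\Delta_n(\cdot)$ converge in distribution to $X$, locally uniformly in time. In particular,*
$$\frac{\theta_n-\theta^*}{\sqrt{\gamma_n}}\ \xrightarrow{\ \mathcal L\ }\ X_0 .$$

**Theorem 2.** *Assume (H1)–(H4) and $\alpha<1$, and let $H$ be any closed convex set. The conclusions of Theorem 1 hold along any subsequence for which there is a scaling along $\varepsilon=\gamma_n$. Every subsequence has a further subsequence of this kind.*

**Remark 2.** If $v=0$, then $M$ is the normal cone operator of the tangent cone. If $\theta^*$ is interior, then $M=0$, and $X_0$ is centred normal with covariance $\int_0^\infty e^{-Qs}\Sigma e^{-Q^\top s}ds$. This is the limit in Theorems 2 and 4 of [Lelong, 2005].

We first average the blocks one at a time, starting with the fastest. We then apply the same averaging inequality to the algorithm.

#### 2.3.1 the mean force

**Proposition 2.** *The following hold for $1\le j<m$.*

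*$(a_j)$ The pairs $(p,b)$, where $p\in D_j$ and $b$ is a limit point of $f_\varepsilon^j(p)$, form a monotone set. Denote by $M_j$ its maximal monotone extension given by Lemma 2 (Appendix A).*

*$(b_j)$ If $p\in D_j$, $M_j(p)=\{b\}$ and $Nh_{j+1}\to\infty$ as $\varepsilon\to0$, then the stationary frozen walk satisfies $\frac1N\sum_{k=1}^Ng_k^{\le j}\to b$ in $L^1$.*

Since $M_j$ is single valued almost everywhere in $D_j$, this gives part 1 of Theorem 1 with $M=M_1$.

The following notion covers both the frozen walks and the algorithm. Let $1\le j<m$, $l\in\{j-1,j\}$ and $t=h_j$, so that $t\to0$. An *$(l,j)$-array* is a family of adapted sequences $(w_k,g_k)$, indexed by $\varepsilon\to0$, such that
$$w_k^{\le l}=p,\qquad w_k^{>l}=w_{k-1}^{>l}-\rho_k(hg_k+h^{1/2}\zeta_k)^{>l},\qquad g_k\in F_\varepsilon(w_k). \tag{5}$$
Here $p\in D_l$ is fixed, and nothing is frozen if $l=0$. With $z_k=\sqrt t\,h^{-1/2}w_k^{>l}$, we require the following.

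- The $\rho_k$ are deterministic. The times $s_k$, with $s_k-s_{k-1}=\rho_kt$, cover an interval that tends to $\mathbb R$. On each bounded time interval, $\rho_k$ stays between two positive constants.
- $\zeta_k=\eta_k+d_k$. The $\eta_k$ are martingale differences whose squares are uniformly integrable over $k$ and $\varepsilon$. The $d_k$ are predictable, with $|d_k|\le C\sqrt t\,|z_{k-1}|$.
- The step interpolation $z(s)$ is tight for each $s$.

Write $\sum_I$ for the sum over $s_k\in I$. Lemma 4 (Appendix C) shows that $z(\cdot)$ is C-tight and that its blocks of index greater than $j$ vanish in the limit. It also shows that $t\sum_I(|g_k|+\langle v_\varepsilon,w_k\rangle)$ is tight for bounded $I$.

**Lemma 1.** *Assume $(a_j)$ and $(b_j)$, and let $x\in D_j$ with $M_j(x)=\{b\}$. Consider a $(j-1,j)$-array for whose filtration each $\xi_k$ is adapted and independent of the past. Suppose that on a bounded interval $I$ we have $|\rho_k-1|\le\delta\le1/2$ and $\max_k\mathbb E|(\eta_k-\xi_k)^{>j}|^2\to0$. Then*
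$$t\sum\nolimits_I\langle w_k^{\le j}-x,\ \rho_kg_k^{\le j}-b\rangle\ \ge\ -\delta\Big(t\sum\nolimits_I\langle v_\varepsilon,w_k\rangle+\Lambda\Big)-o_{\mathbb P}(1),$$
*where $\Lambda\ge0$ and $\limsup\mathbb E\Lambda\le C_x|I|$.*

*Proof.* Let $(\tilde w_k,\tilde g_k)$ be the walk frozen at $x$, driven by the same $\xi_k$ and started from an independent draw of its invariant law. It is a $(j,j)$-array. Applying Lemma 4 to both arrays shows that
$$e_k=\sqrt t\,h^{-1/2}(w_k-\tilde w_k)^{>j}$$
tends to $0$ in probability, uniformly on $I$.

Put $\omega_k=(\rho_k\zeta_k-\xi_k)^{>j}$. Subtracting the two recursions and squaring gives
$$|e_k|^2+2t\langle(w_k-\tilde w_k)^{>j},(\rho_kg_k-\tilde g_k)^{>j}\rangle\le|e_{k-1}-\sqrt t\,\omega_k|^2 .$$
The vector $\rho_k(g_k-v_\varepsilon)$ is normal to $H_\varepsilon$ at $w_k$. Monotonicity of the normal cone therefore gives
$$\langle w_k-\tilde w_k,\rho_kg_k-\tilde g_k\rangle\ge(\rho_k-1)\langle v_\varepsilon,w_k-\tilde w_k\rangle\ge-\delta\langle v_\varepsilon,w_k+\tilde w_k\rangle .$$
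Combining the two inequalities,
$$t\langle w_k^{\le j}-x,(\rho_kg_k-\tilde g_k)^{\le j}\rangle\ge\frac{|e_k|^2-|e_{k-1}|^2}2+\sqrt t\langle e_{k-1},\omega_k\rangle-\frac t2|\omega_k|^2-\delta t\langle v_\varepsilon,w_k+\tilde w_k\rangle .$$

Sum over $I$. The first term on the right telescopes to $o_{\mathbb P}(1)$. The second gives a martingale whose bracket tends to $0$ in probability, plus $O(\sup|e|\sup|z|)$, so it is also $o_{\mathbb P}(1)$. For the third,
$$\frac t2\sum\nolimits_I|\omega_k|^2\le\delta^2t\sum\nolimits_I|\xi_k|^2+o_{\mathbb P}(1).$$
We take $\Lambda=t\sum_I(\langle v_\varepsilon,\tilde w_k\rangle+|\xi_k|^2)$, whose mean is controlled by Lemma 3.

It remains to show that $t\sum_I\langle w_k^{\le j}-x,\tilde g_k^{\le j}-b\rangle\to0$ in probability. Replace the C-tight process $w^{\le j}=(p,z^j)$ by a step function on a fixed partition of $I$. The error is at most its modulus of continuity times $t\sum_I|\tilde g_k^{\le j}-b|$, which is bounded in $L^1$. Each piece of the partition contains of the order of $1/h_j\gg1/h_{j+1}$ indices, so its contribution vanishes by $(b_j)$. Refining the partition finishes the proof. □

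*Proof of Proposition 2.* Consider two walks at level $j$, frozen at $p$ and $p'$ and driven by the same noise. By (3) and monotonicity, $|h^{-1/2}(w_k-w_k')^{>j}|^2$ increases at step $k$ by at most $2\langle p-p',(g_k-g_k')^{\le j}\rangle$. So the averages $B,B'$ of $g^{\le j},g'^{\le j}$ over the first $n$ steps satisfy
$$\langle p-p',B-B'\rangle\ge-\frac{|w_0-w_0'|^2}{2nh_{j+1}} . \tag{6}$$
We argue by downward induction on $j$.

*Step 1: $(a_j)$ implies $(b_j)$.* Fix $\eta>0$. Choose $r>0$ so small that $M_j(p')\subset B(b,\eta)$ at the finitely many points $p'\in D_j$ obtained by moving one coordinate of $p$ by $\pm r$.

Take $n=\lceil T/h_{j+1}\rceil$ with $T\ge1$, and start the two walks from independent draws of their invariant laws. By Lemma 3, $B$ and $B'$ are uniformly integrable over $T$ and $\varepsilon$, and the initial values are tight. Thus (6) gives
$$\mathbb E\langle p-p',B-B'\rangle^-\to0\quad\text{as }T\to\infty,\ \text{uniformly in }\varepsilon .$$
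The average $B'$ is independent of $w_0$ and has mean $f^j_\varepsilon(p')$. By Jensen's inequality, the same convergence holds for $\mathbb E\langle p-p',\mathbb E(B|w_0)-f_\varepsilon^j(p')\rangle^-$. Using all the points $p'$, we obtain, for large $T$,
$$\limsup_{\varepsilon\to0}\mathbb E\,|\mathbb E(B|w_0)-b|\le3d\eta .$$

Now cut $\{1,\dots,N\}$ into blocks of length $n$. Their number tends to infinity, and the incomplete block is negligible. The block averages minus their conditional means are uniformly integrable martingale differences. By truncation, their average tends to $0$ in $L^1$. The conditional means all have the law of $\mathbb E(B|w_0)$. Since $\eta$ is arbitrary, $(b_j)$ follows.

*Step 2: $(a_j)$ holds if $j=m-1$, or if $(a_{j+1})$ and $(b_{j+1})$ hold.* Let $f^j_\varepsilon(p)\to b$ along one sequence, and $f^j_\varepsilon(p')\to b'$ along a possibly different one. It is enough to construct uniformly integrable families $(B_T)$ and $(B_T')$, indexed by integers $T\ge2$, with means $b$ and $b'$, such that
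$$\langle p-p',B_T-B_T'\rangle\ge-R/T \tag{7}$$
for a finite random variable $R$. The negative part of the left side then tends to $0$ in $L^1$, which gives $\langle p-p',b-b'\rangle\ge0$.

Suppose first that $j=m-1$. By Lemma 3, the stationary sequences $(w_k,g_k,\xi_k)$ have subsequential limits in law. Since $h_m=1$, these limits satisfy (3) with $H_0$ and $v_0$. Couple the limits for $p$ and $p'$ conditionally independently given their noise sequence. The pathwise inequality (6) then gives (7) for the averages over $T$ steps. Lemma 3 gives their uniform integrability and their means.

Suppose now that $j<m-1$, and put $t=h_{j+1}$. The stationary walk frozen at $p$ is a $(j,j+1)$-array with $\rho_k=1$. Consider the process $w^{j+1}$, the partial sums of $\sqrt t\,\xi_k^{j+1}$, and the measure with masses $tg_k^{\le j+1}$ at the times $s_k$. Along a subsequence they converge jointly in law to a continuous process $Y$, a Brownian motion $W$ and a measure $K$. For the measures we use vague convergence of the positive and negative parts of each coordinate. These parts have expected mass at most $C(|I|+t)$ on $I$, so their limits have no fixed atoms.

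The recursion gives $dY=-dK^{j+1}-dW$. Apply Lemma 1 with $\delta=0$, on rational intervals, at a countable dense set of points where $M_{j+1}$ is single valued. Passing to the limit and using Lemma 2 gives
$$dK\in M_{j+1}(p,Y)\,ds .$$
Do the same for $p'$, and couple the two limits conditionally independently given $W$. By Lemma 2,
$$\langle p-p',d(K-K')^{\le j}\rangle\ge-\langle Y-Y',d(K-K')^{j+1}\rangle=\tfrac12\,d|Y-Y'|^2 .$$
This is (7) with $B_T=K^{\le j}((0,T])/T$ and $R=|Y_0-Y_0'|^2/2$. Uniform integrability and the means again come from Lemma 3. □

**Remark 3.** This proof never uses that the sets $H_\varepsilon$ come from a single set $H$. It applies equally to a family that alternates between $(H_\varepsilon,v_\varepsilon,O_\varepsilon)$ and $(H_0,v_0,\mathrm{Id})$. Hence $M$ can be computed from frozen walks in $H_0$. In the same way, $M$ does not depend on the invariant laws chosen.

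#### 2.3.2 the normalised iterates

We now prove parts 2 and 3 of Theorem 1.

*Step 1: tightness of $(\Delta_n)$.* Choose $\lambda>\kappa$ such that $\langle Ax,x\rangle>\lambda$ for unit vectors $x$ of the critical cone. After decreasing $q$, we have
$$|u(\theta)-v|\le C|\theta|,\qquad \langle u(\theta),\theta\rangle\ge\lambda|\theta|^2\qquad(\theta\in H,\ |\theta|\le q).$$
Indeed, if the second inequality failed along a sequence tending to $0$, a limit direction $x$ would be critical and would satisfy $\langle Ax,x\rangle\le\lambda$.

Let $\mathcal A_k=\{|\theta_i|\le q\text{ for }N\le i\le k\}$ and $a_k=\mathbb E|\Delta_k|^2\mathbf 1_{\mathcal A_k}$. Since $\Pi$ is nonexpansive, for $k\ge N$ and $N$ large,
$$\gamma_{k+1}a_{k+1}\le(1-2\lambda\gamma_{k+1})\gamma_ka_k+C\gamma_{k+1}^2 .$$
Also $\gamma_k/\gamma_{k+1}=1+2\kappa\gamma_{k+1}+o(\gamma_{k+1})$. Hence $a_{k+1}\le(1-(\lambda-\kappa)\gamma_{k+1})a_k+C\gamma_{k+1}$ for large $k$, and $(a_k)$ is bounded. By (H1), $\mathbb P(\bigcap_k\mathcal A_k)\to1$ as $N\to\infty$. So $(\Delta_n)$ is tight.

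*Step 2: the algorithm as an array.* Let $\varepsilon=\varepsilon_n$ be such that $\varepsilon/\gamma_n$ has a finite positive limit. Put
$$s_k=\tau_k-\tau_n,\quad\rho_k=\gamma_k/\varepsilon,\quad w_k=T_\varepsilon^{-1}\theta_k,\quad \eta_k=O_\varepsilon^\top\delta M_k,\quad d_k=O_\varepsilon^\top(u(\theta_{k-1})-v).$$
Since $N_{H_\varepsilon}(w_k)=T_\varepsilon^\top N_H(\theta_k)$, the algorithm takes the form (5), with $l=0$, $j=1$, $t=\varepsilon$ and $z_k=O_\varepsilon^\top\theta_k/\sqrt\varepsilon$.

To localise, start at an index $n_0\to\infty$ with $\tau_n-\tau_{n_0}\to\infty$, and set $\eta_k=d_k=0$ once an iterate has left the ball of radius $q$. This changes the sequence with probability tending to $0$, and yields a $(0,1)$-array. The noise condition of Lemma 1 follows from (H1), (H3) and (H4). It is empty when $v=0$.

Take $\varepsilon=\gamma_n$ first. Then $\rho_k-e^{-2\kappa s_k}\to0$ locally uniformly, so $\Delta_n(\cdot)$ is C-tight by Lemma 4. That lemma also shows that every limit law of $(\Delta_n)$ is carried by $\overline D$. By (H3) and the functional central limit theorem for martingale arrays [Jacod and Shiryaev, 2003, VIII.3.33], the partial sums of $\sqrt{\gamma_k}P_1\delta M_k$ converge to $W$.

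Let $(X,W)$ be a joint subsequential limit. Then $X$ is continuous, takes values in $\overline D$, and has tight marginals. Define the continuous process $K$ by the first equation of (4).

*Step 3: identification of $K$.* Fix $x\in D$ with $M(x)=\{b\}$, a bounded interval $J$, and $\delta\in(0,1/2)$. Cut $J$ into finitely many intervals $I$, with left endpoints $s_I$, so short that $\rho(s)=e^{-2\kappa(s-s_I)}$ is within $\delta/2$ of $1$ on $I$. On $I$, use the array of Step 2 with $\varepsilon$ equal to the step size at time $s_I$. If $\kappa=0$, simply keep $\varepsilon=\gamma_n$.

Then $w^1$ converges to $\sqrt\rho\,X$. The first block of (5) reads
$$t\rho_kg_k^1=-(w_k^1-w_{k-1}^1)-\rho_k\sqrt t\,\zeta_k^1 .$$
By (H2) and summation by parts, the partial sums of the left side converge uniformly on $I$ to the primitive of
$$-d(\sqrt\rho X)-\sqrt\rho\,P_1AX\,ds-\sqrt\rho\,dW=\sqrt\rho\,dK .$$
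Their total variations are tight, so $K$ has locally bounded variation. Along a further subsequence, Lemma 1 gives
$$\sum_{I\subset J}\int_I\langle\sqrt\rho X-x,\ \sqrt\rho\,dK-\rho^{-1}b\,ds\rangle\ge-\delta R_\delta .$$
Here $R_\delta$ is a limit in law of $\sum_J\langle v,\theta_k\rangle$ plus the sum of the variables $\Lambda$, because $t\langle v_\varepsilon,w_k\rangle=\langle v,\theta_k\rangle$. The first of these two terms is tight and does not depend on the partition. The second has asymptotic mean at most $C_x|J|$. So $(R_\delta)$ is tight.

Letting $\delta\to0$ yields $\int_J\langle X-x,dK-b\,ds\rangle\ge0$ almost surely. Using countably many $x$ and $J$, Lemma 2 gives $dK\in M(X)\,ds$.

*Step 4: uniqueness.* Couple two solutions of (4) with tight marginals, conditionally independently given $W$. By Lemma 2 and the positivity of $Q$ on $E_1$, there is $c>0$ such that
$$|X_s-X_s'|\le e^{-c(s-r)}|X_r-X_r'|\qquad(r<s).$$
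Letting $r\to-\infty$ gives $X=X'$. A time shift of a solution is again a solution, so $X$ is stationary. All subsequential limits therefore agree, and Theorem 1 is proved. □

When $\alpha<1$, this proof uses the scaling only at $\varepsilon=\gamma_n$. Together with Proposition 1, this proves Theorem 2. □

## 3 Three constraint sets

Suppose that $P_1QP_1$ is symmetric, that $P_1\Sigma P_1=\varsigma^2P_1$ with $\varsigma>0$, and that $M=\partial\psi$ for a closed convex function $\psi$. Then $X_0$ has a density on $E_1$ proportional to
$$\exp\big(-(\langle Qx,x\rangle+2\psi(x))/\varsigma^2\big). \tag{8}$$
Indeed, invariance of this law is classical when $\psi$ is replaced by a Moreau envelope. These laws converge in total variation, and the corresponding Yosida approximations of (4) converge in law [Cépa, 1995]. Step 4 then identifies the invariant law with that of $X_0$.

### 3.1 The semidefinite cone

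Let $H$ be the cone of positive semidefinite matrices, with the Frobenius norm, and let $v\ne0$. Before translating $\theta^*$ to $0$, choose an orthonormal basis in which
$$\theta^*=\operatorname{diag}(L,0,0),\qquad v=\operatorname{diag}(0,0,V),\qquad L\succ0,\quad V\succ0,$$
with block sizes $r_1,r_2,r_3$. Strict complementarity fails exactly when $r_2>0$. Write $\xi=U(\theta^*,Z)-v$ and $S=\mathbb E\,\xi_{23}\xi_{23}^\top$.

**Proposition 3.** *We have $E_1=\{x:x_{23}=0,\ x_{33}=0\}$ and $D=\{x\in E_1:x_{22}\succ0\}$. On $D$,*
$$M(x)_{11}=0,\quad M(x)_{12}=0,\quad M(x)_{13}=L^{-1}x_{13}V,\quad M(x)_{22}=-\Phi,$$
*where $\Phi$ is the solution of $x_{22}\Phi+\Phi x_{22}=S$. If $Q$ is symmetric and $\Sigma=\varsigma^2\mathrm{Id}$ with $\varsigma>0$, the limit law has a density on $D$ proportional to*
$$(\det x_{22})^{r_3/2}\exp\Big(-\frac{\langle Qx,x\rangle+2\operatorname{tr}(Vx_{13}^\top L^{-1}x_{13})}{\varsigma^2}\Big).$$

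The trace term is the usual curvature of the cone. The determinant is produced by the fast block $23$, although that block vanishes in the limit. A reflected linear diffusion on the critical cone would miss it.

*Proof.* Scale block $23$ by $\varepsilon^{3/4}$, block $33$ by $\varepsilon$, and the others by $\sqrt\varepsilon$. Then $v_\varepsilon=v$. Congruence by $\operatorname{diag}(1,\varepsilon^{-1/4},\varepsilon^{-1/2})$ shows that $H_\varepsilon$ converges to $H_0=\{w:G(w)\succeq0\}$, where
$$G(w)=\begin{pmatrix}L&0&w_{13}\\0&w_{22}&w_{23}\\w_{13}^\top&w_{23}^\top&w_{33}\end{pmatrix}.$$
Property (S2) follows from $w_{33}\succeq0$ and $\operatorname{tr}(w_{23}w_{23}^\top)\le\operatorname{tr}w_{22}\operatorname{tr}w_{33}$.

By Remark 3, we may use the stationary walk frozen at $x\in D$ in $H_0$. There $g_{11}=0$ and $g_{12}=0$. The other blocks of $g$ are those of $v-N$, for some $N\succeq0$ with $G(w)N=0$. Blocks $13$ and $22$ of this last identity give
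$$g_{13}=L^{-1}x_{13}(V-g_{33}),\qquad x_{22}g_{22}+w_{23}g_{23}^\top=0 .$$
Stationarity gives $\mathbb Eg_{33}=0$, hence the formula for block $13$.

Put $Y=w_{23}$ and $t=h_2=\sqrt\varepsilon$. Multiply $Y_k+tg_{23}=Y_{k-1}-\sqrt t\,\xi_{23}$ by its transpose. The increment of $YY^\top$ is integrable, so it has mean zero by stationarity. We obtain
$$x_{22}\,\mathbb Eg_{22}+\mathbb Eg_{22}\,x_{22}=-S+t\,\mathbb E\,g_{23}g_{23}^\top .$$
The displacement caused by a projection is at most the length of the step, so $t|g_{23}|^2\le|v+\xi|^2$. Also $t|g_{23}|^2\to0$ in probability, because $\mathbb E|g|$ is bounded. The last term therefore vanishes in the limit, which gives block $22$.

If $\Sigma=\varsigma^2\mathrm{Id}$, then $S=\frac12r_3\varsigma^2\mathrm{Id}$. Hence $M=\partial\psi$ with
$$\psi(x)=\operatorname{tr}(Vx_{13}^\top L^{-1}x_{13})-\tfrac14r_3\varsigma^2\log\det x_{22},$$
and (8) applies. □

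### 3.2 The covariance does not determine the limit

In the last two examples, $U(\theta,Z)=v+\theta+Z$, where $Z$ is centred and square integrable, and $1/2<\alpha<1$. Hypotheses (H1)–(H4) then hold with $Q=\mathrm{Id}$.

Let $H=\{(x,y,z):z\ge x^2,\ z\ge|y|\}$ and $v=(0,0,1)$. Let $Z=(\xi^x,\xi^y,0)$ have independent coordinates, with $\operatorname{Var}\xi^x=1$ and $|\xi^y|\le1$. The scaling $T_\varepsilon=\operatorname{diag}(\sqrt\varepsilon,\varepsilon,\varepsilon)$ leaves $H$ invariant.

Freeze $x\ne0$ and start from $(y,x^2)$ with $|y|\le x^2$. Put $\ell=(|y-\xi^y|-x^2)^+$, which lies in $[0,1]$. The projection returns to the level $z=x^2$ and clips $y-\xi^y$ to $[-x^2,x^2]$, with normal vector
$$\ell\,(0,\pm1,-1)+(1-\ell)(2x,0,-1).$$
Choosing an invariant law on this level gives $M(x)=2x(1-\mathbb E\ell)$ for almost every $x$.

We have $|\ell-|\xi^y||\le2x^2$. Stationarity of $y^2$ gives $2x^2\,\mathbb E\ell\le\mathbb E|\xi^y|^2$. Hence
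$$\frac{M(x)}{2x}\to1-\mathbb E|\xi^y|\quad(x\to0),\qquad\frac{M(x)}{2x}\to1\quad(|x|\to\infty).$$

By (8), the limit law is not Gaussian unless $\xi^y=0$, and it determines $\mathbb E|\xi^y|$. For example, let $\xi^y$ be uniform on $\{\pm1/2\}$, or let it equal $\pm1$ with probability $1/8$ each and $0$ otherwise. These two choices have the same covariance and give different limits.

### 3.3 A convex set with no limit

The function $\varphi(x)=x^2(2+\sin\log\log(1/|x|))$, with $\varphi(0)=0$, is convex on a small interval $[-x_0,x_0]$. Indeed, it is $C^1$ and $\varphi''\ge2-o(1)$ near $0$. Take $H=\{(x,y):|x|\le x_0,\ y\ge\varphi(x)\}$ and $v=(0,1)$, and let the first coordinate of $Z$ have variance $1$.

For each $c\in[-1,1]$, there is a subsequence along which $\sin\log\log\gamma_n^{-1/2}\to c$. Along it, $\operatorname{diag}(\sqrt\varepsilon,\varepsilon)$ is a scaling with $H_0=\{y\ge(2+c)x^2\}$. For the frozen walk in $H_0$, we have $g=v+\mu\,(2(2+c)x,-1)$ with $\mu\ge0$, and stationarity gives $\mathbb E\mu=1$. So $M(x)=2(2+c)x$.

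By Theorem 2, the first coordinate of $\Delta_n$ converges along this subsequence to $\mathcal N(0,1/(10+4c))$. Thus $(\Delta_n)$ has a continuum of limit laws, and convexity alone does not suffice in Theorem 1.

## 4 Conclusion

For a definable convex constraint set, the normalised iterates have a limit law under (H1)–(H4), whatever the position of the solution. The boundary acts through one maximal monotone operator, which combines reflection, curvature and the mean force of the fast coordinates.

Section 3.2 shows that some hypothesis on the law of the noise, such as (H4), is needed. Section 3.3 shows the same for the geometry of $H$. We have not treated problems in which (H2) fails and stability comes only from the curvature of $H$.

## A Monotone operators

We use three facts in finite dimension, from [Brézis, 1973, Chapter II] and [Rockafellar and Wets, 1998, Chapter 12].

- A monotone set has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.
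- The domain of a maximal monotone operator contains the interior of its closed convex hull.
- On that interior, the operator is locally bounded, upper semicontinuous, and single valued almost everywhere.

The last assertion of the next lemma is a version for measures of an inequality in [Cépa, 1998].

**Lemma 2.** *Let $D$ be nonempty, open and convex, and let $\Gamma$ be a monotone set whose domain is a dense subset of $D$. Then*
$$M=\{(x,b):\ x\in\overline D,\ \langle x-x',b-b'\rangle\ge0\ \text{ for all }(x',b')\in\Gamma\}$$
*is its only maximal monotone extension with domain in $\overline D$. If $\Gamma$ is countable, it suffices to check (1) on $\Gamma$. If $dK\in M(X)ds$ and $dK'\in M(X')ds$, then $\langle X-X',dK-dK'\rangle\ge0$.*

*Proof.* Every such extension is contained in $M$, so it suffices to show that $M$ is monotone. By local boundedness, the closure $\overline\Gamma$ has a point above each point of $D$.

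Take $(x_1,b_1),(x_2,b_2)\in M$ and $(x_0,b_0)\in\Gamma$. Put $\bar x=(x_1+x_2)/2$ and $y_\lambda=\bar x+\lambda(x_0-\bar x)\in D$, for $0<\lambda<1$. Choose $(y_\lambda,c_\lambda)\in\overline\Gamma$. Then
$$\langle x_1-y_\lambda,b_1\rangle+\langle x_2-y_\lambda,b_2\rangle\ge2\lambda\langle\bar x-x_0,c_\lambda\rangle\ge2\lambda\langle\bar x-x_0,b_0\rangle .$$
Letting $\lambda\to0$ gives $\langle x_1-x_2,b_1-b_2\rangle\ge0$.

For the remaining assertions we may take $\Gamma$ countable. Write $dK=k\,ds+e\,d\mu$, with $\mu\ge0$ singular. Condition (1) on $\Gamma$ implies that $k_s\in M(X_s)$ for almost every $s$. It also implies that, for $\mu$-almost every $s$, $\langle X_s-x,e_s\rangle\ge0$ for all $x\in\overline D$. Both assertions follow. □

## B Moment bounds for frozen walks

**Lemma 3.** *Fix $p\in D_j$. For small $\varepsilon$, the walk (3) has an invariant law with a finite first moment. Under any such laws, $\mathbb E|w_0|+\mathbb E|g_1|\le C$. Moreover, the averages $\frac1n\sum_{k=1}^n|g_k|$ are uniformly integrable over small $\varepsilon$ and $n\ge1/h_{j+1}$.*

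*Proof.* Choose $a\in\operatorname{int}H_0$ with $a^{\le j}=p$. Put $t=h_{j+1}\le1$ and $z_k=\sqrt t\,h^{-1/2}(w_k-a)$, so that $|z_k|\le|w_k-a|$.

For $R\ge0$, the function $\varphi_R(z)=((|z|-R)^+)^2$ is convex. Its gradient is $2\chi_R(z)z$, where $\chi_R(z)=(1-R/|z|)^+$ and $\chi_0=1$, and this gradient is $2$-Lipschitz. Using (3), (2) and (S2), we get
$$\begin{aligned}\varphi_R(z_k)+2t\chi_R(z_k)\big(c|g_k|+c|w_k|-C\big)\le{}&\varphi_R(z_{k-1})-\sqrt t\langle\nabla\varphi_R(z_{k-1}),\xi_k\rangle\\&+t|\xi_k|^2\mathbf 1_{|z_{k-1}|+|\xi_k|>R}.\end{aligned} \tag{9}$$
With $R=0$ and $w_0=a$, this bounds the Cesàro means of $\mathbb E|w_k|$. The chain is Feller, so the Krylov–Bogolyubov argument gives an invariant law with a finite first moment.

Now work under any such law. By (9), the increment $\varphi_R(z_1)-\varphi_R(z_0)$ has an integrable positive part. Truncating $\varphi_R$ and using stationarity shows that it has mean zero. Therefore
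$$2\,\mathbb E\big[\chi_R(z_1)(c|g_1|+c|w_1|-C)\big]\le\mathbb E|\xi_1|^2\mathbf 1_{|z_0|+|\xi_1|>R}.$$
Taking $R=0$ gives the moment bound. The law of $|\xi_1|$ does not depend on $\varepsilon$, so it follows in turn that
$$\sup_\varepsilon\mathbb E|g_1|\mathbf 1_{|z_1|>2R}\to0\qquad(R\to\infty). \tag{10}$$

Let $n=\lceil1/t\rceil$, and let $\tau$ be the first $k\ge1$ with $|z_k|\le2R$. By (10), the terms of $t\sum_{k\le n}|g_k|$ with $k<\tau$ have uniformly small total expectation when $R$ is large.

The projection is nonexpansive, so $|z_\tau-z_{\tau-1}|\le\sqrt t\,(C+|\xi_\tau|)$. Summing the version of (9) for $\varphi_0$ from $\tau$ to $n$ gives
$$2ct\sum_{\tau\le k\le n}|g_k|\le C\Big(1+R^2+t\sum_{k\le n}|\xi_k|^2\Big)-2\sqrt t\sum_{\tau<k\le n}\langle z_{k-1},\xi_k\rangle .$$
The same version of (9) gives $\mathbb E|z_k|^2\mathbf 1_{\tau\le k}\le4R^2+C$ for $k\le n$. So the last term is bounded in $L^2$, and the right side is uniformly integrable for each $R$.

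This proves uniform integrability for $n=\lceil1/t\rceil$. A longer average is at most twice a mean of averages of this length, all with the same law, so the general case follows. □

## C Tightness of arrays

**Lemma 4.** *For an $(l,j)$-array, $z(\cdot)$ is C-tight, and $t\sum_I(|g_k|+\langle v_\varepsilon,w_k\rangle)$ is tight for every bounded interval $I$. The limits of $z(\cdot)$ take values in $S$, where $S=\{0\}$ if $l=j$, and $S$ is the closure of $\{y\in E_j:(p,y)\in D_j\}$ if $l=j-1$.*

*Proof.* Let $a\in\operatorname{int}H_0$ with $a^{\le l}=p$, and put $a_\varepsilon=\sqrt t\,h^{-1/2}a^{>l}$. Then $a_\varepsilon$ converges, and the limits obtained in this way are dense in $S$. By (5) and (2),
$$|z_k-a_\varepsilon|^2+2\rho_kt\big(r|g_k|+\langle v_\varepsilon,w_k\rangle\big)\le|z_{k-1}-a_\varepsilon|^2+R_k^a-R^a_{k-1}, \tag{11}$$
where
$$R_k^a-R_{k-1}^a=-2\rho_k\sqrt t\langle z_{k-1}-a_\varepsilon,\zeta_k\rangle+\rho_k^2t|\zeta_k|^2+2C\rho_kt .$$

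Work on a bounded interval $I$, and start $R^a$ from $0$ at its left endpoint. Given the past, this increment has mean at most $Ct(1+|z_{k-1}-a_\varepsilon|^2+\mathbb E_{k-1}|\eta_k|^2)$. The initial value is tight, so Gronwall's lemma and the maximal inequality for nonnegative supermartingales show that $\sup_I|z|$ is tight.

By uniform integrability, the partial sums of $t|\eta_k|^2$ and of $t\,\mathbb E_{k-1}|\eta_k|^2$ are C-tight, and $\max_I\sqrt t|\eta_k|\to0$ in probability. After stopping when $|z|$ becomes large, the martingale part of $R^a$ has a C-tight bracket and vanishing jumps. It is therefore C-tight [Jacod and Shiryaev, 2003, VI.4.13], and so is $R^a$. Summing (11) now gives the tightness of $t\sum_I(|g_k|+\langle v_\varepsilon,w_k\rangle)$.

The block $w^1$ is either frozen or equal to $z^1$. So (S2) shows that $t\sum_I|w_k|$ is tight. Any limit of points $w\in H_\varepsilon$ with $w^{\le l}=p$ lies in $H_0$, and is a limit of interior points of $H_0$ with the same frozen blocks. Hence, for each $\eta>0$, the time in $I$ during which $\operatorname{dist}(z,S)>\eta$ tends to $0$ in probability.

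Fix $\eta\in(0,1)$ and $L>0$. Choose finitely many points $a$ for which the limits of $a_\varepsilon$ form an $\eta$-net of $S\cap B(0,L+1)$. For each $\delta>0$, with probability tending to $1$, every subinterval of $I$ of length $\delta$ contains a time at which $\operatorname{dist}(z,S)\le\eta$.

Suppose that this event occurs and that $\sup_I|z|\le L$. Let $s\le s'\le s+\delta$ with $[s-\delta,s']\subset I$. Choose such a time in $[s-\delta,s]$. At that time $z$ is within $3\eta$ of one of the $a_\varepsilon$. By (11),
$$\max\big(|z(s)-a_\varepsilon|^2,|z(s')-a_\varepsilon|^2\big)\le9\eta^2+\max_a\sup_{|r-r'|\le2\delta}|R^a(r)-R^a(r')| .$$
The finite set of points $a$ does not depend on $\delta$. Let $\varepsilon\to0$, then $\delta\to0$, then $\eta\to0$ and $L\to\infty$. Since $I$ is arbitrary, $z(\cdot)$ is C-tight and its limits take values in $S$. □
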